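# A Short Proof of the 2-Approximation for Preemptive Stochastic Online Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megow and Vredeveld proved that their online policy F-Gipp is a 2-approximation for minimizing the expected total weighted completion time of preemptive jobs with release dates on identical parallel machines. We give a short, self-contained proof in their model, in which processing times are independent and take finitely many integer values. Following Weber's idea of prevailing charges, we spread the weight of a job over its units of processing. One summation by parts then bounds both the policy and the optimum in terms of the same sum over pairs of units. The proof needs neither a fast single machine relaxation nor the optimality of the Gittins index rule on one machine. The latter comes out as a corollary.

## 1 Introduction

Megow and Vredeveld [8, 9] obtained the first constant performance guarantee for preemptive stochastic scheduling with the weighted completion time objective. Their factor of 2 does not depend on the processing time distributions, and it holds when jobs arrive online. Their analysis builds on the classical optimality theorem for the Gittins index rule. In this note we derive the guarantee directly from the definition of the index.

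*Problem definition.* We use the model of [8], denoted $\mathrm{P}\,|\,r_j,pmtn\,|\,\mathbb{E}[\sum w_jC_j]$. There are $m$ identical machines and jobs $1,\dots,n$. Job $j$ has a weight $w_j>0$, an integral release date $r_j\ge0$, and a random processing time $P_j\in\{1,\dots,M_j\}$, where $\Pr[P_j=M_j]>0$. The processing times are independent. At any moment a machine serves at most one job and a job occupies at most one machine. Interrupting and migrating jobs is free. A job is *available* from its release date until its completion time $C_j$, and it *waits* when it is available but not being processed.

All policies are *non-anticipatory*: they know the distribution of $P_j$, but learn about its value only by processing $j$ and seeing whether it completes. An *online* policy, moreover, knows nothing about $j$ before time $r_j$. We write $\mathbb{E}[\Pi]$ for the expectation of $\sum_jw_jC_j$ under policy $\Pi$. The benchmark OPT is an optimal non-anticipatory policy, which need not be online.

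**Definition 1.** *A policy $\Pi$ is an $\alpha$-approximation if $\mathbb{E}[\Pi]\le\alpha\,\mathbb{E}[\mathrm{OPT}]$ on every instance.*

*Previous work.* On one machine without release dates, the Gittins index rule is optimal; see Konheim [6], Sevcik [13], Gittins [4] and Weiss [15]. Weiss also showed that the rule is nearly optimal on parallel machines without release dates. Weber [14] gave a short proof of the index theorem for bandits by means of *prevailing charges*, and Dumitriu, Tetali and Winkler [2] used this method without discounting. Scully, Grosof and Harchol-Balter [12] analyzed the Gittins policy in the M/G/$k$ queue by expressing its cost through the work at each index level.

The closest work is the original analysis [8] and its journal version [9]. The proof in [8] splits the time until a job completes into processing and waiting, as Megow and Schulz [7] did for deterministic jobs. To compare the waiting time with the optimum, it uses four ingredients:

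1. the single machine optimality theorem, which it cites;
2. properties of the index within and between so-called quanta, which it also cites;
3. a closed formula for the expected cost of the Gittins index rule;
4. a simulation of parallel machine policies on one machine of speed $m$, after Chekuri et al. [1].

The optimality theorem and the closed formula also underlie the recent work of Moseley et al. [10] on inaccurate distributions.

*Our contribution.* We prove the main theorem of [8] (Theorem 3 there) for the same policy and under the same assumptions, without citing any result. Ingredients 1, 3 and 4 disappear, and of ingredient 2 we need only a monotonicity statement with a three-line proof. Their place is taken by one inequality about a single job, Lemma 2. Applied to an arbitrary policy, it gives the lower bound on the optimum. Its equality case gives the upper bound for F-Gipp.

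The underlying ideas are known. Lemma 2 is a scheduling form of Weber's charging argument [14]. Counting delays by pairs is standard, see Motwani, Phillips and Torng [11]. For deterministic jobs our lower bound is a variant of the classical bounds of Eastman, Even and Isaacs [3] and of mean busy time bounds [5]. We also keep the split into processing and waiting from [7, 8]. The saving comes from applying the charges directly to the parallel machine schedules, so that no single machine policy has to be constructed, evaluated or proved optimal.

Section 2 proves the inequality for one job, Section 3 the lower bound, and Section 4 the main theorem. Section 5 is a supplement that the main proof does not use. It derives the guarantees for the two other policies of [8], and extends one of them from a single machine to parallel machines.

## 2 Gittins indices as charges

For integers $0\le y<z\le M_j$, let

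$$R_j(y,z)=\frac{w_j\Pr[y<P_j\le z]}{\sum_{s=y+1}^{z}\Pr[P_j\ge s]}\qquad\text{and}\qquad R_j(y)=\max_{y<z\le M_j}R_j(y,z).$$

The number $R_j(y)$ is the *Gittins index* of job $j$ after $y$ units of processing. This agrees with the definition in [8]. The conditioning on $P_j>y$ used there cancels in the ratio, and nothing is gained by taking $z$ fractional or larger than $M_j$.

We call the $s$-th unit of processing of job $j$ the *unit* $(j,s)$, for $1\le s\le M_j$. It is *realized* if $s\le P_j$. The units of a job are grouped into consecutive intervals, called *quanta*. Start with $y=0$, let $z$ be the largest maximizer of $R_j(y,z)$, declare $(y,z]$ a quantum, and continue from $z$ until $M_j$ is reached. Every unit $(j,s)$ in the quantum $(y,z]$ gets the *rank*

$$\rho_{js}=R_j(y,z)=R_j(y).$$

**Lemma 1.** *The rank $\rho_{js}$ is non-increasing in $s$.*

*Proof.* Let $(x,y]$ and $(y,z]$ be consecutive quanta. The ratio $R_j(x,z)$ is a weighted average of $R_j(x,y)$ and $R_j(y,z)$. By the choice of $y$, it is smaller than $R_j(x,y)$. Hence $R_j(y,z)<R_j(x,y)$. □

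The next lemma compares charging $w_j$ to the last realized unit of job $j$ with charging every realized unit its rank.

**Lemma 2.** *Let $f:\{1,\dots,M_j\}\to[0,\infty)$ be a random non-decreasing function that is independent of $P_j$. Then*

$$\mathbb{E}\Big[\sum_{s=1}^{P_j}\rho_{js}f(s)\Big]\;\le\;w_j\,\mathbb{E}[f(P_j)],$$

*with equality if $f$ is always constant on each quantum of $j$.*

*Proof.* By conditioning on $f$, we may assume that it is deterministic. The right side minus the left side is then $\sum_{s=1}^{M_j}d_sf(s)$, where

$$d_s=w_j\Pr[P_j=s]-\rho_{js}\Pr[P_j\ge s].$$

Consider a quantum $(y,z]$, and put $D_x=d_{y+1}+\dots+d_x$ for $y<x\le z$. All ranks in the quantum equal $R_j(y,z)$, so $D_z=0$. Since $R_j(y,x)\le R_j(y,z)$, we also have $D_x\le0$. Summation by parts gives

$$\sum_{s=y+1}^{z}d_sf(s)=\sum_{x=y+1}^{z-1}D_x\big(f(x)-f(x+1)\big)\;\ge\;0,$$

with equality if $f$ is constant on $(y,z]$. Now add over the quanta. □

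## 3 A lower bound from pairs of units

Let every pair of realized units from different jobs contribute the smaller of its two ranks. The total is the random variable

$$Z=\sum_{j<k}Z_{jk},\qquad\text{where}\quad Z_{jk}=\sum_{s=1}^{P_j}\sum_{t=1}^{P_k}\min\{\rho_{js},\rho_{kt}\}.$$

It does not depend on any policy.

**Theorem 1.** *Every non-anticipatory policy $\Pi$ on $m$ machines satisfies*

$$\mathbb{E}[Z]\;\le\;m\,\mathbb{E}[\Pi]-\sum_jw_j\mathbb{E}[P_j].$$

*Proof.* We may assume that $\mathbb{E}[\Pi]$ is finite and, by fixing its random choices, that $\Pi$ is deterministic. For a job $j$, consider the run of $\Pi$ in which $P_j$ is replaced by $M_j$ and all other processing times are kept. Let $T_j(s)$ be the time at which unit $(j,s)$ finishes in this run. The function $T_j$ depends only on the other processing times, so it is independent of $P_j$.

As $\Pi$ is non-anticipatory, this run agrees with the actual one until $j$ has received $P_j$ units of processing. Thus every realized unit $(j,s)$ actually finishes at time $T_j(s)$. In particular, $C_j=T_j(P_j)$.

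Put $f_j(s)=m\,T_j(s)-s\ge0$. This function is non-decreasing, because $T_j(s+1)\ge T_j(s)+1$. When a realized unit $(j,s)$ finishes, the machines have done at most $m\,T_j(s)$ work, of which $s$ went to job $j$. So at most $f_j(s)$ units of other jobs have finished by then.

Assign each pair counted in $Z$ to the member that finishes later, breaking ties arbitrarily. Unit $(j,s)$ receives at most $f_j(s)$ pairs, and each of them contributes at most $\rho_{js}$. With Lemma 2 we get

$$\mathbb{E}[Z]\;\le\;\sum_j\mathbb{E}\Big[\sum_{s=1}^{P_j}\rho_{js}f_j(s)\Big]\;\le\;\sum_jw_j\,\mathbb{E}[f_j(P_j)]\;=\;\sum_jw_j\,\mathbb{E}[mC_j-P_j].\qquad\square$$

## 4 The 2-approximation on parallel machines

For different jobs $j$ and $k$, we say that unit $(k,t)$ *precedes* unit $(j,s)$ if $\rho_{kt}>\rho_{js}$, or if $\rho_{kt}=\rho_{js}$ and $k<j$. This is the priority order of [8], including its rule for ties. The *current unit* of an available job is its first unfinished unit.

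> **Algorithm 1: F-Gipp [8].** At every moment, process the $m$ available jobs whose current units come first in this order. If fewer than $m$ jobs are available, process all of them.

The ranks of a job depend only on its own weight and distribution, so the policy is online.

**Theorem 2 (Megow and Vredeveld [8]).** *The deterministic online policy* F-Gipp *is a 2-approximation for $\mathrm{P}\,|\,r_j,pmtn\,|\,\mathbb{E}[\sum w_jC_j]$ as defined in Section 1.*

*Proof.* For $1\le s\le M_j$, let $h_j(s)$ be the number of realized units of other jobs that precede $(j,s)$. Whenever $j$ waits, all $m$ machines process units of other jobs that precede its current unit. By Lemma 1, these units also precede $(j,P_j)$. Therefore

$$C_j\;\le\;r_j+P_j+\frac{h_j(P_j)}{m}.\tag{1}$$

The function $h_j$ is independent of $P_j$, constant on each quantum, and non-decreasing by Lemma 1. So Lemma 2 applies with equality:

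$$\sum_jw_j\,\mathbb{E}[h_j(P_j)]\;=\;\mathbb{E}\Big[\sum_j\sum_{s=1}^{P_j}\rho_{js}h_j(s)\Big]\;=\;\mathbb{E}[Z].\tag{2}$$

The last step holds because the double sum counts each pair of realized units from different jobs exactly once, with the smaller of its two ranks. From (1) and (2),

$$\mathbb{E}[\text{F-Gipp}]\;\le\;\sum_jw_j\big(r_j+\mathbb{E}[P_j]\big)+\frac{\mathbb{E}[Z]}{m}.\tag{3}$$

The first term is at most $\mathbb{E}[\mathrm{OPT}]$, since $C_j\ge r_j+P_j$ in every schedule. The second is at most $\mathbb{E}[\mathrm{OPT}]$ by Theorem 1. □

This completes the proof of the main theorem. The classical single machine result [6, 13, 15] follows from the same two bounds.

**Corollary 1.** *If all release dates are zero,* F-Gipp *is a $(2-1/m)$-approximation. If in addition $m=1$, it is optimal, and its value is $\sum_jw_j\mathbb{E}[P_j]+\mathbb{E}[Z]$.*

*Proof.* Let $W=\sum_jw_j\mathbb{E}[P_j]$, so that $W\le\mathbb{E}[\mathrm{OPT}]$. By (3) and Theorem 1,

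$$\mathbb{E}[\mathrm{OPT}]\;\le\;\mathbb{E}[\text{F-Gipp}]\;\le\;W+\frac{\mathbb{E}[Z]}{m}\;\le\;\mathbb{E}[\mathrm{OPT}]+\Big(1-\frac1m\Big)W.$$

This gives the ratio. For $m=1$, all the inequalities are equalities. □

In hindsight, then, Theorem 1 is exactly the lower bound of [8]: the optimum is at least $1/m$ times the single machine optimum without release dates.

## 5 Two further policies

Megow and Vredeveld also prove the factor 2 for two policies that keep the index up to date within a quantum [8, Theorems 4 and 5]. They treat the first on one machine only. We state it for any $m$.

> **Algorithm 2: Gen-Gipp.** At every integer time, choose the $m$ available jobs of highest index $R_j(y_j)$, where $y_j$ is the processing that $j$ has received so far. If fewer are available, choose all of them. Process the chosen jobs for one time unit.

> **Algorithm 3: Rand-Gipp.** Send each job, on release, to an independent and uniformly random machine. Run the single machine version of Gen-Gipp on every machine.

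Deciding in continuous time, as in [8], changes nothing. Between integer times no job arrives or completes, and the index of a running job only increases.

Let $\Delta_{jk}$ be the total time during which job $j$ waits while job $k$ is processed.

**Lemma 3.** *Let $j<k$. Suppose that a non-anticipatory policy switches jobs only at integer times, and never processes one of $j,k$ while the other waits with a strictly higher index. Then $\mathbb{E}[w_j\Delta_{jk}+w_k\Delta_{kj}]\le\mathbb{E}[Z_{jk}]$.*

*Proof.* A *state* $\sigma$ records, for each of the two jobs, how much processing it has received and whether it has finished. Consider the auxiliary problem of finishing both jobs from state $\sigma$ on one machine, a unit at a time, without release dates. A unit of $k$ costs $w_j$ if $j$ is unfinished, a unit of $j$ costs $w_k$ if $k$ is unfinished, and all other units are free. Let $V(\sigma)\ge0$ be the minimum expected cost.

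This cost is the total weighted completion time minus the weighted remaining processing times. So Corollary 1 solves the auxiliary problem, when applied to the two conditional remaining processing times with the jobs numbered in either order. In particular, $V(\sigma_0)=\mathbb{E}[Z_{jk}]$ for the initial state $\sigma_0$. Conditioning does not change the indices, so it is always optimal to begin with either job of highest index.

If $k$ is unfinished, let $\sigma^k$ be the random state after one more unit of $k$. We have

$$V(\sigma)=w_j+\mathbb{E}[V(\sigma^k)]\quad\text{if $j$ is unfinished and }R_k(y_k)\ge R_j(y_j),\tag{4}$$

$$V(\sigma)\ge\mathbb{E}[V(\sigma^k)]\quad\text{in all cases.}\tag{5}$$

Equation (4) says that beginning with $k$ is optimal. For (5), start from $\sigma^k$ and imitate an optimal policy for $\sigma$. When that policy first asks for a unit of $k$, skip the unit and report its outcome, which is already known. No other unit becomes more expensive, which proves (5). Both statements also hold with $j$ and $k$ exchanged.

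Now let $\sigma_t$ be the state at integer time $t$ under the given policy, and let $c_t$ be the contribution of the slot $[t,t+1)$ to $w_j\Delta_{jk}+w_k\Delta_{kj}$. Given the history up to $t$, the remaining processing times are independent, and their distributions are determined by $\sigma_t$. If $c_t>0$, one of the two jobs runs while the other waits, and (4) applies. If $c_t=0$, apply (5) in turn to each of the two jobs that is running. In both cases the conditional expected decrease of $V$ is at least $c_t$. Hence

$$\mathbb{E}[c_t]\le\mathbb{E}[V(\sigma_t)]-\mathbb{E}[V(\sigma_{t+1})].$$

Summing over $t$ and using $V\ge0$ proves the lemma. □

**Theorem 3.** *In the model of Section 1, the online policies* Gen-Gipp *and* Rand-Gipp *are 2-approximations for every number of machines.*

*Proof.* It suffices to show that both satisfy the bound (3). Under Gen-Gipp, all machines are busy while a job waits. So $C_j=r_j+P_j+\frac1m\sum_{k\ne j}\Delta_{jk}$, and Lemma 3, summed over all pairs, gives (3).

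Under Rand-Gipp, condition on the assignment of jobs to machines. Then $C_j=r_j+P_j+\sum_k\Delta_{jk}$, where $k$ ranges over the other jobs on the machine of $j$. Lemma 3 applies to every pair that shares a machine. Each pair does so with probability $1/m$, independently of the processing times, and (3) follows again. □
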